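# Spectral learning curves for Gaussian process regression: Exact solution and uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how training inputs must be sampled if the learning curve of a Gaussian process is to depend on the eigenvalues of the covariance function alone. We first solve exactly the discrete equation that Sollich and Halees treated in perturbation theory. Its solution is the true learning curve when training sets are weighted by the determinant of their output covariance matrix.

Our main result is the converse. Fix the number of examples $n$, the noise level, and a single spectrum with at least $(n+2)^2/2$ distinct positive eigenvalues, for example any infinite spectrum. Among all reweightings of independent inputs by a continuous function of their Gram matrix, only the determinant makes the generalization error independent of the eigenfunctions. The same holds within the class of covariance functions with constant variance.

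Finally, for $n\ge2$ and weights that are positive on nonsingular Gram matrices, we find all those whose learning curve is determined by eigenfunction moments of some finite order. Ordinary independent sampling is not among them.

## 1 Introduction: Eigenvalues and learning curves

Predictions of learning curves from the eigenvalues of a covariance function are now a standard tool. The "lower continuous" (LC) approximation studied by Sollich and Halees (2002), called SH below, has reappeared in the theory of kernel ridge regression (Simon et al., 2021). It is known to be accurate under concentration assumptions on the eigenfunctions (Cheng and Montanari, 2022; Misiakiewicz and Saeed, 2024).

SH also showed that no such formula can be right in general, because problems with the same spectrum can have quite different learning curves. They suggested restricting the class of problems, or supplying more information than the spectrum. We examine a third possibility, which is to keep all problems and change the way training inputs are drawn. *For which sampling rules do the eigenvalues determine the learning curve exactly?*

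A *scenario* consists of an input distribution and a covariance function $C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$. The $\phi_i$ are orthonormal under that distribution, and $\Lambda=\mathrm{diag}(\lambda_i)$ has finite trace. The target function is drawn from the Gaussian process prior, and outputs carry Gaussian noise of variance $\sigma^2\ge0$.

We identify each input with its feature vector $(\lambda_i^{1/2}\phi_i(x))_i$. A scenario is then just a distribution of vectors, with

$$C(x,x')=x\cdot x',\qquad \langle xx^{\rm T}\rangle=\Lambda ,$$

and every such distribution is a scenario. Following SH, we call a scenario *uniform* if its prior variance is constant, normalized to $|x|=1$.

For training inputs $D=(x_1,\dots,x_n)$, let $X$ be the matrix with these columns, and put

$$K=\sigma^2I+X^{\rm T}X,\qquad \Pi_D=XK^{-1}X^{\rm T}.$$

If $\sigma^2=0$, then $\Pi_D$ means the orthogonal projector onto the span of the inputs. The posterior variance at $x$ and the generalization error are

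$$\epsilon(x,D)=x^{\rm T}(I-\Pi_D)x,\qquad \epsilon(D)={\rm tr}\,\Lambda(I-\Pi_D).$$

A *sampling rule* is a continuous function $W\ge0$ of the Gram matrix $X^{\rm T}X$, unchanged by relabelling the inputs. It multiplies the probability of each training set by $W$, while test inputs keep their original distribution. Its learning curve is

$$\epsilon_W(n)=\frac{\langle W(D)\,\epsilon(D)\rangle}{\langle W(D)\rangle},\tag{1}$$

where the averages are over independent inputs. A bounded rule can be run by drawing batches of $n$ unlabelled inputs and accepting each batch with probability proportional to $W$. The usual learning curve has $W=1$.

One rule is known to work. For $\sigma^2=0$, the choice $W=\det K$ is volume sampling, whose expected error is a ratio of symmetric functions of the eigenvalues (Deshpande et al., 2006; Guruswami and Sinop, 2012). It has continuous versions (Belhadji et al., 2020) and regularized ones (Dereziński, Liang and Mahoney, 2019, 2020). Recent work asks how close it comes to the best choice of inputs (Amsel et al., 2026, Sec. 4.2). We know of no earlier result saying whether any other rule has the same invariance.

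In Sections 2 and 3 we solve the discrete equation of SH and identify its solution with the learning curve of this rule. Section 4 contains the uniqueness theorem, with two technical steps left to the appendices. Section 5 allows information beyond the eigenvalues.

## 2 Exact learning curves

SH derive the LC approximation by averaging separately the numerator and denominator of the update caused by one new example. In their Section 4 they keep the step in $n$ finite, and arrive at

$$\frac{\epsilon(n+\delta,v)-\epsilon(n,v)}{\delta}=\frac{\partial_v\epsilon(n,v)}{\sigma^2+\epsilon(n,v)},\qquad \epsilon(0,v)=\sum_i\frac{\lambda_i}{1+\lambda_iv}.\tag{2}$$

Here $v$ is an auxiliary parameter, finally set to zero. The case of interest is $\delta=1$. The limit $\delta\to0$ gives $\epsilon_{\rm LC}$, and SH calculate the first-order correction in $\delta$.

A logarithmic derivative solves (2). If $\sigma^2+\epsilon=\delta g'/g$ at one step, then at the next step it equals

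$$\delta\frac{g'}{g}+\delta\Big(\frac{g''}{g'}-\frac{g'}{g}\Big)=\delta\frac{g''}{g'} .$$

Each step therefore differentiates $g$ once, as long as no denominator vanishes. The initial condition is $g=F^{1/\delta}$, where

$$F(v)=e^{\sigma^2v}\prod_i(1+\lambda_iv).$$

At $\delta=1$ and $v=0$ we obtain the discrete counterpart of the LC curve,

$$\epsilon_{\rm LD}(n)=\frac{F^{(n+1)}(0)}{F^{(n)}(0)}-\sigma^2 .\tag{3}$$

The denominator is positive if $\sigma^2>0$ or if there are at least $n$ positive eigenvalues. A related link between repeated differentiation and a transport equation was found by Steinerberger (2019).

**Proposition 1.** *If $F^{(n)}(0)>0$, the rule $W=\det K$ has learning curve $\epsilon_{\rm LD}(n)$ in every scenario.*

This is the volume sampling identity with noise added. We derive it from a formula that will be needed again. For any bounded symmetric $B$,

$$\Big\langle\det\big[\sigma^2\delta_{lm}+x_l^{\rm T}Bx_m\big]_{l,m=1}^j\Big\rangle=\partial_v^j\Big[e^{\sigma^2v}\det(I+vB\Lambda)\Big]_{v=0}.\tag{4}$$

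For $\sigma^2=0$, expand the determinant over permutations. A cycle of length $\ell$ averages to ${\rm tr}(B\Lambda)^\ell$, and the resulting sum is the usual expression for the $j$-th derivative of $\det(I+vB\Lambda)$. For $\sigma^2>0$, expand in principal minors and use Leibniz's rule.

Adding an input $x$ to $D$ multiplies $\det K$ by $\sigma^2+\epsilon(x,D)$. So (4) with $B=I$ gives $\langle\det K\rangle=F^{(n)}(0)$ and $\langle(\sigma^2+\epsilon(D))\det K\rangle=F^{(n+1)}(0)$. This proves the proposition.

## 3 Comparison with the continuous approximation

In terms of $F$, the LC approximation at sample size $t$ is

$$\sigma^2+\epsilon_{\rm LC}(t)=\frac{F'(w)}{F(w)},\qquad\text{where}\quad \frac{wF'(w)}{F(w)}=t .$$

The exact solution shows that treating $n$ as continuous costs at most one example.

**Proposition 2.** *If $\sigma^2>0$ or there are infinitely many positive eigenvalues, then*
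$$\epsilon_{\rm LC}(n+1)\le\epsilon_{\rm LD}(n)\le\epsilon_{\rm LC}(n).$$

*Proof.* The polynomials $(1+\sigma^2v/m)^m\prod_{i\le m}(1+\lambda_iv)$ converge locally uniformly to $F$, and the quantities being compared converge with them. We may thus take $F$ to be a polynomial of degree $d>n+1$ with negative zeros.

Put $\kappa_j=F^{(j+1)}/F^{(j)}$. By Rolle's theorem, $F^{(j)}$ has negative zeros $-\zeta_i$. With $s_\ell=\sum_i(v+\zeta_i)^{-\ell}$, equation (2) gives, for $j\le d-2$,

$$\frac{\kappa_{j+1}}{\kappa_j}=1-\frac{s_2}{s_1^2},\qquad \kappa_{j+2}-2\kappa_{j+1}+\kappa_j=\partial_v\ln\frac{\kappa_{j+1}}{\kappa_j}.$$

The derivative of $-s_2/s_1^2$ is $2(s_1s_3-s_2^2)/s_1^3\ge0$. Hence $\kappa_j(0)$ is convex in $j$.

Let $N$ take the value $j$ with probability $F^{(j)}(0)w^j/(j!F(w))$. It is a sum of independent Bernoulli variables, with $\langle N\rangle=t$ and $\langle\kappa_N(0)\rangle=F'(w)/F(w)$. At $t=n$, Jensen's inequality gives the upper bound.

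If such a sum has an integer mean, that mean is its most probable value (Darroch, 1964). At $t=n+1$ we therefore have $P(N=n+1)\ge P(N=n)$. This reads $\kappa_n(0)\ge(n+1)/w$, which is the lower bound. ∎

For $\sigma^2=0$, the average over $N$ appears in Dereziński, Khanna and Mahoney (2020), who conjectured the convexity. We use the latter only as a tool and claim no priority for it.

The correction need not be small in relative terms. For a single eigenvalue $\lambda=1$ and $n=1$, we have $\epsilon_{\rm LD}=\sigma^2/(1+\sigma^2)$, whereas $\epsilon_{\rm LC}\sim\sigma$ at low noise. The first-order correction of SH equals $-(2+\sigma^2+\epsilon_{\rm LC})^{-2}$ here. It tends to $-1/4$ and makes the corrected error negative.

## 4 Can any other sampling rule do the same?

We now show that no other rule shares the property in Proposition 1, even if it is tailored to one spectrum, one noise level and one sample size.

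**Theorem 1.** *Fix $n\ge1$, $\sigma^2\ge0$, and a spectrum $\Lambda$ with at least $(n+2)^2/2$ distinct positive eigenvalues. Let $W$ be a sampling rule.*

*(a) Suppose $\epsilon_W(n)$ has the same value in all scenarios with spectrum $\Lambda$, bounded prior variance and $\langle W\rangle>0$. Then $W$ is a constant multiple of $\det K$.*

*(b) Let ${\rm tr}\,\Lambda=1$, and suppose this only for uniform scenarios. Then $W$ is a constant multiple of $\det K$ on Gram matrices with unit diagonal.*

*In either case, if the constant is nonzero, the common value is $\epsilon_{\rm LD}(n)$.*

An infinite summable spectrum has infinitely many distinct eigenvalues. The theorem thus applies, for every $n$, to the Ornstein–Uhlenbeck and radial basis function spectra studied by SH.

The proof perturbs the input distribution without changing $\Lambda$. It shows that the response of the weighted posterior covariance vanishes at order $n$, then at order $n-1$, and so on down to first order.

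**Perturbations that preserve the spectrum.** We treat (a) and (b) together, and call the common value $c$. Let $\mathcal X$ be the set of sequences with finitely many nonzero entries, restricted in case (b) to unit vectors. If $\Lambda$ has finite rank, pad it with zeros.

A *circuit* is a signed measure $\nu$ on finitely many points of $\mathcal X$, all in one plane through the origin, with

$$\int d\nu=0,\qquad\int xx^{\rm T}d\nu=0 .$$

Call a function of $x$ *affine* if it is an affine function of $xx^{\rm T}$, that is, a constant plus a quadratic form.

A function annihilated by every circuit is affine. On each plane this is linear algebra. Subtracting the value at $0$, or in case (b) extending homogeneously with degree two, then gives a function that is a quadratic form on every plane. By the parallelogram law it is a quadratic form (Jordan and von Neumann, 1935).

When a measure is written as an argument of a function, that argument is integrated against it. We shall also use polarization: a symmetric function $f$ vanishes if $f(\mu,\dots,\mu)=0$ for all finitely supported probability distributions $\mu$.

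Define $M(D)=W(D)(I-\Pi_D)$, and consider the statement

$$(H_k):\qquad M(\nu_1,\dots,\nu_k,x_1,\dots,x_{n-k})=0\quad\text{for all circuits }\nu_j\text{ and all }x_l\in\mathcal X .$$

It implies the same statement for $W$, since $W=u^{\rm T}Mu$ for a unit vector $u$ orthogonal to all the inputs. We regard $(H_{n+1})$ as vacuously true.

Assume $(H_{k+1})$, and put $r=n-k$. Fix circuits $\nu_1,\dots,\nu_k$, and let $E$ be the span of their supports, so that $\dim E\le2k$. Write

$$M_\nu(x_1,\dots,x_r)=M(\nu_1,\dots,\nu_k,x_1,\dots,x_r),$$

and define $W_\nu$ likewise. By $(H_{k+1})$, both are affine in each $x_l$. This forces them to be built from determinants, as we prove in Appendix A.

**Lemma 1.** *Let $0\le k\le n$ and assume $(H_{k+1})$. There are finitely many numbers $c_\alpha$ and symmetric matrices $A_\alpha$ supported on $E$ with the following property. If*

$$\Delta_j=\sum_\alpha c_\alpha\det\big[\sigma^2\delta_{lm}+x_l^{\rm T}(I+A_\alpha)x_m\big]$$

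*denotes the corresponding function of $j$ vectors, then for all $x_1,\dots,x_r\in\mathcal X$ and all $x_0$,*

$$W_\nu=\Delta_r(x_1,\dots,x_r),\qquad \sigma^2W_\nu+x_0^{\rm T}M_\nu x_0=\Delta_{r+1}(x_0,\dots,x_r).\tag{5}$$

For $k=0$ we have $E=\{0\}$, and the lemma says that $W$ is a multiple of $\det K$. It therefore remains to show that $(H_{k+1})$ implies $(H_k)$ for $1\le k\le n$.

**Using the hypothesis.** Apply an orthogonal map that places $E$ in the span of finitely many eigenvectors of $\Lambda$ with positive eigenvalues. Since $W$ sees only Gram matrices, (5) remains true with the $A_\alpha$ carried along.

There is a scenario $\mu$ with second moment $\Lambda$ that gives positive weight to every point of the circuits. To build it, give each such point a small weight $\eta$. The remainder $\Lambda-\eta\sum xx^{\rm T}$ is positive semidefinite, with eigenvalues $\rho_i$ and finitely supported unit eigenvectors $f_i$. Give weight $\rho_i/R$ to $R^{1/2}f_i$, choosing $R$ to make the total mass one. In case (b) this gives $R=1$.

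For small $s_1,\dots,s_k$, the measure $\mu+\sum_js_j\nu_j$ is again a scenario of the required kind with spectrum $\Lambda$. It therefore satisfies ${\rm tr}\,\Lambda\langle M\rangle=c\langle W\rangle$. (If $\langle W\rangle=0$, both sides vanish.) Taking the coefficient of $s_1\cdots s_k$ and using (5) gives

$$\langle\Delta_{r+1}\rangle_\mu=(\sigma^2+c)\langle\Delta_r\rangle_\mu .\tag{6}$$

Both sides can be calculated. Let $\Lambda_j$ be the compression of $\Lambda^j$ to $E$, and put

$$Y(v)=\sum_{j\ge1}(-1)^{j-1}v^j\Lambda_j,\qquad q(Y)=\sum_\alpha c_\alpha\det(I_E+A_\alpha Y).$$

Here $Y(v)$ is the compression of $v\Lambda(I+v\Lambda)^{-1}$. Hence

$$\det\big(I+v(I+A_\alpha)\Lambda\big)=\det(I+v\Lambda)\,\det\big(I_E+A_\alpha Y(v)\big),$$

and (4) yields

$$\langle\Delta_j\rangle_\mu=\partial_v^j\big[F(v)\,q(Y(v))\big]_{v=0}.\tag{7}$$

**Rotating the perturbation.** Changing the position of $E$ leaves $F$, $c$ and the polynomial $q$ fixed, but changes the $\Lambda_j$. Appendix B shows that these matrices vary independently.

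**Lemma 2.** *If $\Lambda$ has at least $(J+1)\dim E$ distinct positive eigenvalues, the attainable tuples $(\Lambda_1,\dots,\Lambda_J)$ contain a nonempty open set of tuples of symmetric matrices.*

We use $J=r+1$, which is allowed because $2k(n-k+2)\le(n+2)^2/2$. Equation (6) is thus a polynomial identity in $\Lambda_1,\dots,\Lambda_{r+1}$.

We may therefore substitute $Y(v)=\dfrac{tv}{1-tv}\,Y_0$, for any number $t$ and any symmetric $Y_0$. Only the left side of (6) contains $t^{r+1}$. If $q_s$ is the homogeneous part of $q$ of degree $s$, the coefficient of $t^{r+1}$ gives

$$\sum_{s=1}^{r+1}\binom r{s-1}q_s(Y_0)=0\qquad\text{for all }Y_0 .$$

Hence $q_1=\dots=q_{r+1}=0$.

Put $\beta=q(0)$. Formula (7) holds for any finitely supported distribution, with its own $F$ and $Y$. It now says that $\langle\Delta_j\rangle=\beta\langle\det K\rangle$ for $j\le r+1$ inputs. By polarization,

$$\Delta_j=\beta\det K\qquad(j\le r+1).\tag{8}$$

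**The constant vanishes.** To obtain $(H_k)$, we must show that $\beta=0$. This step uses the continuity of $W$.

Choose $x_1,\dots,x_r$ orthonormal and orthogonal to $E$. Let $\widetilde W(y)$ be the value of $W$ on $k$ inputs $y=(y_1,\dots,y_k)$ supplemented by $r$ orthonormal inputs orthogonal to them. It depends only on the Gram matrix of $y$. Equations (5) and (8), with $x_0\in E$, give

$$\widetilde W(\nu_1,\dots,\nu_k)=\beta(1+\sigma^2)^r,\qquad(\widetilde W\Pi)(\nu_1,\dots,\nu_k)=0 .\tag{9}$$

The second equation holds for every choice of circuits. So the matrix

$$Q(x)=(\widetilde W\Pi)(\nu_1,\dots,\nu_{k-1},x)$$

is affine in $x$. We claim that $h(x)=\widetilde W(\nu_1,\dots,\nu_{k-1},x)$ is affine too.

Let $E'$ be the span of the supports of $\nu_1,\dots,\nu_{k-1}$. Write $x=a+te$, where $a\in E'$, $e$ is a unit vector orthogonal to $E'$, and $t\ne0$. For a data set consisting of $k-1$ points of $E'$ followed by $x$,

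$$t^{-1}e^{\rm T}\Pi x+\sigma^2t^{-2}e^{\rm T}\Pi e=1 .$$

For $\sigma^2=0$ this follows from $\Pi x=x$. Otherwise it follows from $e^{\rm T}\Pi e=t^2(K^{-1})_{kk}$ and $e^{\rm T}\Pi x=t[1-\sigma^2(K^{-1})_{kk}]$. Consequently

$$h(x)=t^{-1}a^{\rm T}Q(x)e+(1+\sigma^2t^{-2})\,e^{\rm T}Q(x)e .$$

The entries of $Q$ are constants plus quadratic forms in $(a,t)$, and in case (b) we take them homogeneous. Reflecting $e$ shows two things.

- The entry $e^{\rm T}Qe$ is even in $t$. It vanishes for $x\in E'$, so it equals $\gamma t^2$ for a constant $\gamma$.
- The component of $Qe$ in $E'$ is odd in $t$, so it equals $t\,\Gamma a$ for a constant matrix $\Gamma$.

By orthogonal invariance, $\gamma$ and $\Gamma$ do not depend on $e$. Thus

$$h(x)=a^{\rm T}\Gamma a+\gamma\,(|x|^2-|a|^2+\sigma^2)$$

for $x\notin E'$, and by continuity for all $x$.

So $h$ is affine, and $\nu_k$ annihilates it. By (9), $\beta=0$. This proves $(H_k)$ and completes the proof of Theorem 1. ∎

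Three examples show the role of the assumptions.

- Some condition on the spectrum is needed. If $\sigma^2=0$ and there are $d\ge n$ equal eigenvalues $\lambda$, every rule that rejects singular Gram matrices gives $(d-n)\lambda$.
- Continuity cannot simply be dropped. The weight $\sum_l(\sigma^2+|x_l|^2)\,\mathbf 1\{x_m=0\text{ for all }m\ne l\}$ gives $\epsilon_{\rm LD}(1)$ whenever its average is positive.
- The theorem concerns rules of the form (1). Drawing one input with weight $\sigma^2/n+|x|^2$ and observing it $n$ times lies outside this class. By Proposition 1 at noise level $\sigma^2/n$, its error also depends only on the spectrum.

## 5 Going beyond the eigenvalues

SH found that corrections to their approximation involve fourth-order averages of the eigenfunctions, followed by a hierarchy that they could not close. We can say exactly when averages of bounded order suffice.

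Say that a rule *closes at order $p$* if $\epsilon_W(n)$, where defined, agrees for any two finitely supported scenarios whose feature vectors have the same moments up to order $p$. These moments comprise the eigenvalues and all averages $\langle\phi_{i_1}\cdots\phi_{i_j}\rangle$ with $j\le p$. Unlike the hypothesis of Theorem 1, this one ranges over all finite spectra.

**Theorem 2.** *Let $n,p\ge2$ and $\sigma^2\ge0$, and let the rule $W$ be positive on nonsingular Gram matrices. Then $W$ closes at order $p$ if and only if*

$$W=U\det K,$$

*where $U$ is a polynomial in the Gram entries of degree at most $p-2$ in each input vector.*

*Proof.* If $W$ has this form, then $W(D)$ and $W(D)[\sigma^2+\epsilon(x,D)]$ are polynomials of degree at most $p$ in each vector. So the rule closes.

For the converse we use two scenarios that $n$ inputs cannot tell apart. Flipping one sign on a cycle for such a purpose is familiar from the estimation of determinantal processes (Urschel et al., 2017).

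Take unit vectors $u_0,\dots,u_n$ forming a ring. Their nonzero mutual inner products are $u_j\cdot u_{j+1}=1/3$ for $j<n$, and $u_n\cdot u_0=\pm1/3$. Let $\rho_\pm$ be the uniform distribution on the $u_j$ and their negatives. Let $\mu$ be a positive, finitely supported measure of mass $m<1$ on a copy of $\mathbb R^{n+1}$ orthogonal to the ring. In the scenarios $\mu_\pm=\mu+(1-m)\rho_\pm$, put

$$Z_\pm=\langle W(D)\rangle,\qquad P_\pm=\langle W(D)\,\epsilon(x,D)\rangle ,$$

where the second average includes the test input $x$.

If a collection of inputs misses some vertex of the ring, sign changes of the remaining vertices turn one ring into the other. Such collections contribute equally in the two scenarios. In particular, $Z_+=Z_-=Z>0$.

The difference $P_+-P_-$ comes only from training and test inputs that together visit all $n+1$ vertices. The training inputs then form a path, whose edge signs have the same distribution in both scenarios. Number them along the path. The only term of $\epsilon(x,D)$ that depends on signs is

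$$-2(x\cdot x_1)(x\cdot x_n)(K^{-1})_{1n}=\pm\frac{2(-1)^n}{3^{n+1}\det K}.$$

Since $W>0$ on these paths, $P_+-P_-=b(1-m)^{n+1}$, with $b\ne0$ independent of $\mu$.

Now add to $\mu$ a small multiple of a signed measure $\nu$, carried by the support of $\mu$, whose moments of orders $0,\dots,p$ vanish. By hypothesis, $P_+/Z$ and $P_-/Z$ are unchanged. Their difference is $b(1-m)^{n+1}/Z$, so $Z$ is unchanged, and hence so is $P_+$.

Define the symmetric function

$$H(x_0,\dots,x_n)=\sum_{j=0}^nW(D_j)\,[\sigma^2+\epsilon(x_j,D_j)],$$

where $D_j$ omits $x_j$. Differentiating along $\nu$ gives $W(\nu,\mu_+,\dots,\mu_+)=0$ and $H(\nu,\mu_+,\dots,\mu_+)=0$.

For a fixed support of $\mu$, the measures $\mu_+$ fill an open part of the mass-one hyperplane in the span of $\rho_+$ and the point masses. By homogeneity and polarization, the arguments $\mu_+$ may be replaced by arbitrary points of $\mathbb R^{n+1}$. So $W$ and $H$ are polynomials of degree at most $p$ in each vector. An orthogonally invariant polynomial is a polynomial in the inner products (Weyl, 1939).

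Let $\bar K$ be the output covariance matrix of all $n+1$ inputs, and let $K_j$ be that of $D_j$. For linearly independent inputs,

$$H=\det\bar K\,\sum_j\frac{W(D_j)}{\det K_j}.$$

The entries of $\bar K$ are independent variables, and the determinant of a generic symmetric matrix is irreducible. Thus $\det\bar K,\det K_0,\dots,\det K_n$ are distinct irreducible polynomials. Clearing denominators shows that $\det K_0$ divides $W(D_0)$. Comparing degrees finishes the proof. ∎

For example, $W=(\det K)^s$ with $s\ge0$ closes at some finite order exactly when $s$ is a positive integer, and the smallest such order is $2s$. Independent sampling, which is the case $s=0$, closes at no order.

## 6 Conclusion

The discrete equation of SH was derived as an approximation for independent inputs. It can be solved exactly, and its solution is the true learning curve of determinant-weighted sampling. For any one spectrum with enough distinct eigenvalues, no other continuous reweighting by the Gram matrix makes the error independent of the eigenfunctions. Under the assumptions of Theorem 2, admitting eigenfunction moments of higher order only allows the determinant to be multiplied by a polynomial.

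These results concern exact independence. We do not know whether a rule whose error is nearly independent of the eigenfunctions, for large $n$, must be close to the determinantal one. It is also open whether uniqueness survives when only stationary covariance functions are tested, and how far the threshold $(n+2)^2/2$ can be lowered.

## Appendix A: Solving for the partial averages

We prove Lemma 1. Write $x_l=a_l+b_l$ with $a_l\in E$ and $b_l\perp E$. By orthogonal invariance, it is enough to let the $b_l$ range over a space $E^\perp$ of dimension $r+1$.

**Absorbing the noise.** The function $G=\sigma^2W_\nu+x_0^{\rm T}M_\nu x_0$ is affine in each of $x_0,\dots,x_r$, and hence a polynomial. In case (b) we take the representative that is homogeneous in $x_1,\dots,x_r$. Since $G$ is invariant under orthogonal maps of $E^\perp$, it is a polynomial in the $a_l$ and the numbers

$$S_{lm}=\sigma^2\delta_{lm}+b_l\cdot b_m .$$

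Introduce new vectors $z_l=a_l+\hat b_l$, with $\hat b_l\in E^\perp$, and substitute $S_{lm}=\hat b_l\cdot\hat b_m$. This turns $G$ into a polynomial $\hat G(z_0,\dots,z_r)$ whose terms have degree $0$ or $2$ in each $z_l$.

In case (b), multiply the terms of degree $0$ in $z_l$, for each $l\ge1$, by $|z_l|^2/(1+\sigma^2)$. This factor equals one on admissible inputs, and it makes $\hat G$ homogeneous in these vectors.

**A symmetry between training and test inputs.** Let $b_1,\dots,b_r$ be linearly independent. Condition first on inputs $y=(y_1,\dots,y_k)$ from the supports of the circuits. The noisy outputs at $x_0,\dots,x_r$ then have covariance matrix

$$S^y_{lm}=S_{lm}+a_l^{\rm T}(I-\Pi_y)a_m .$$

Its block $T^y$ with indices $1,\dots,r$ is invertible. Writing $\nu$ for the product of the circuits,

$$G=\sum_y\nu(y)\,W(y,x_1,\dots,x_r)\Big[S^y_{00}-\sum_{l,m=1}^rS^y_{0l}\,(T^y)^{-1}_{lm}\,S^y_{m0}\Big].\tag{10}$$

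For fixed $x_1,\dots,x_r$, the variables $a_0,S_{00},\dots,S_{0r}$ range over a set with nonempty interior. So (10) holds for all their values. It shows that $\hat G$ is homogeneous of degree two in $z_0$, and that the coefficient of $S_{00}$ is $W_\nu$.

The substitution $z_0\to z_0+sz_l$ adds a multiple of row and column $l$ of $S^y$ to row and column $0$. It leaves each Schur complement in (10) unchanged. Therefore

$$z_l\cdot\nabla_{z_0}\hat G=0\qquad(l=1,\dots,r).\tag{11}$$

In case (a) we have shown this on an open set. In case (b) we reach an open set by rescaling $z_1,\dots,z_r$. In both cases (11) is thus a polynomial identity.

The part of $\hat G$ of degree $0$ in $z_l$ satisfies (11) separately. It is then independent of $z_0$, and so it vanishes. Hence $\hat G$ has degree exactly two in every vector.

The operators $z_l\cdot\nabla_{z_0}$ and $z_0\cdot\nabla_{z_l}$ generate the Lie algebra $\mathfrak{sl}_2$. The polynomial $\hat G$ has weight zero, because its degrees in $z_0$ and $z_l$ agree. In a finite-dimensional representation, a weight-zero vector annihilated by the raising operator is also annihilated by the lowering operator. Taken over all $l$, these operators generate $\mathfrak{sl}_{r+1}$. So $\hat G$ is invariant under all linear changes of $(z_0,\dots,z_r)$ with determinant one.

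**Expansion in determinants.** We use two classical facts.

- A polynomial with this invariance is a polynomial in the coordinates of $\xi=z_0\wedge\dots\wedge z_r$ (Weyl, 1939).
- Quadratic forms on $\bigwedge^sE$, restricted to decomposable vectors, form an irreducible representation of $GL(E)$ (Fulton and Harris, 1991, §15.4). They are therefore spanned by the squares $(\omega\cdot\xi')^2$, as functions of $\xi'$, with $\omega=u_1\wedge\dots\wedge u_s$ and $u_i\in E$.

By the first fact, $\hat G$ is a quadratic form in $\xi$. Expand $\xi=\sum_L\xi_L\wedge e_L$, where $L$ runs over subsets of an orthonormal basis of $E^\perp$. Each $\xi_L\in\bigwedge^{r+1-|L|}E$ is decomposable or zero, since it arises from $\xi$ by contraction and projection.

Average the quadratic form over signed permutations of that basis, which leave $\hat G$ unchanged. Sign changes remove the cross terms between different $L$, and permutations make the remaining forms depend only on $|L|$. By the second fact, $\hat G$ is then a linear combination of functions

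$$\sum_{|L|=r+1-s}\big((u_1\wedge\dots\wedge u_s)\cdot\xi_L\big)^2 .$$

By the Cauchy–Binet formula, this function is the coefficient of $t_1\cdots t_s$ in

$$\det\Big[S_{lm}+\sum_{i=1}^st_i(u_i\cdot a_l)(u_i\cdot a_m)\Big]=\det\big[\sigma^2\delta_{lm}+x_l^{\rm T}(I+A)x_m\big],$$

where $A=\sum_it_iu_iu_i^{\rm T}-I_E$. A coefficient of a polynomial is a finite linear combination of its values. So $G=\Delta_{r+1}$ for suitable $c_\alpha$ and $A_\alpha$.

Taking the coefficient of $S_{00}$ gives $W_\nu=\Delta_r$ when $b_1,\dots,b_r$ are independent. Both sides are polynomials, so this holds everywhere. ∎

## Appendix B: Compressions of the spectrum

We prove Lemma 2. Choose $(J+1)\dim E$ eigenvectors with distinct positive eigenvalues $\lambda_i$. A linear map from $E$ into their span has rows $u_i\in E$. Consider

$$\Phi\big((u_i)\big)=\Big(\sum_i\lambda_i^j\,u_iu_i^{\rm T}\Big)_{j=0}^J .$$

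The linear map is an isometry exactly when the component $j=0$ equals $I_E$. The other components are then $\Lambda_1,\dots,\Lambda_J$.

For each vector $e$ of an orthonormal basis of $E$, set $J+1$ of the rows equal to $(J+1)^{-1/2}e$. This gives an isometry, and we claim that the derivative of $\Phi$ is onto there.

Suppose that symmetric matrices $B_0,\dots,B_J$ are orthogonal to its range, and put $B(\lambda)=\sum_j\lambda^jB_j$. Then $B(\lambda_i)u_i=0$ for every $i$. Each column of $B(\lambda)$ is thus a polynomial of degree at most $J$ with $J+1$ zeros, so all $B_j$ vanish.

By the implicit function theorem, the image of $\Phi$ contains a neighbourhood of its value at this isometry. The slice on which the component $j=0$ equals $I_E$ is the required open set. ∎

## References

Amsel, N., et al. (2026). Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394.

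Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. *ICML*.

Cheng, C. and Montanari, A. (2022). Dimension free ridge regression. arXiv:2210.08571.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.

Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. arXiv:2002.09073.

Dereziński, M., Liang, F. and Mahoney, M. W. (2019). Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.

Dereziński, M., Liang, F. and Mahoney, M. W. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 225–247.

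Fulton, W. and Harris, J. (1991). *Representation Theory: A First Course*. Springer.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *SODA*. arXiv:1104.1732.

Jordan, P. and von Neumann, J. (1935). On inner products in linear, metric spaces. *Ann. Math.* 36.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. Preprint.

Simon, J. B., Dickens, M., Karkada, D. and DeWeese, M. R. (2021). The eigenlearning framework. arXiv:2110.03922.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation* 14. arXiv:cond-mat/0105015.

Steinerberger, S. (2019). A nonlocal transport equation describing roots of polynomials under differentiation. *Proc. Amer. Math. Soc.* 147.

Urschel, J., Brunel, V.-E., Moitra, A. and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. *ICML*.

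Weyl, H. (1939). *The Classical Groups*. Princeton University Press.
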